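# PATH COMPLEX MESSAGE PASSING COMPUTES THE LOCAL COVERS OF PLANAR MOLECULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Higher-order message passing is widely used on molecular data, but its power is mostly known through one-sided comparisons with Weisfeiler-Lehman (WL) tests. Graphs with a common local cover are known to be indistinguishable. In this work, we prove a converse for path complexes. On locally planar graphs of maximum degree $\Delta$, the path WL test of order $6\Delta^2r^2$ determines the $r$-local cover, which keeps the cycles of length at most $r$ and unwinds everything they do not generate. This extends the classical correspondence between WL and universal covers from trees to ring systems. On these graphs, path complexes of bounded order therefore subsume every message passing scheme of bounded radius, whatever its cells, tensor order or depth. They also identify, among connected graphs, every planar graph of bounded degree and ring size. Order six suffices for all fullerenes and benzenoids. In general, order $\Omega(\Delta r)$ is necessary, and the converse fails without local planarity.

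## 1 INTRODUCTION

A model can predict different properties for two molecules only if it can tell them apart. For ordinary graph neural networks (GNNs), this ability is well understood. They are at most as powerful as the WL test (Xu et al., 2019), and WL confuses two connected graphs of equal size exactly when they have the same universal cover (Angluin, 1980). The universal cover is a tree, so it retains no rings.

Several strategies restore the missing information. One passes messages on cliques or rings. A second runs a stronger network on the neighborhood of each atom. A third uses the complex of simple paths (Truong & Chin, 2024). Path Complex Message Passing (PCMP) (Anonymous, n.d.) takes this last route, because paths index the bond, angle and dihedral terms of a force field. Its authors show that the associated path WL test (PWL) is strictly stronger than WL.

This leaves two questions. What does PWL know about a molecule much larger than its longest paths? And would a different choice of cells know more? Paths appear to be a restrictive choice, since a path cannot branch, cannot revisit an atom, and changes only at its ends.

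In this work, we answer both questions for graphs of bounded degree whose small subgraphs are planar. The class contains planar bond graphs, as well as graphs of arbitrarily large genus. Our contributions are as follows:

1. We prove that PWL determines the local cover, and that the local cover determines PWL, with a polynomial change of scale (Theorem 3.5).
2. We deduce that path complexes subsume all local message passing schemes on this class (Theorem 3.7), and that they identify planar molecules of bounded ring size (Theorem 3.8).
3. We obtain an exact correspondence for a class containing fullerenes and benzenoids, and show that the hypotheses of Theorem 3.5 cannot be dropped (Section 4).

## 2 RELATED WORK

**Path-Based Graph Neural Networks** Truong & Chin (2024) introduced a path WL test and compared it with the simplicial and cellular tests of Bodnar et al. (2021a;b). They represent a ring by its cyclically shifted paths, as we do in Lemma A.1. Michel et al. (2023), Graziani et al. (2024) and Paolino et al. (2024) aggregate paths at vertices and prove separation and counting results. These works do not describe the equivalence classes of their tests at a fixed path length.

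**Topological Deep Learning and Coverings** Eitan et al. (2025) show that complexes of equal size with a common cover cannot be separated by higher-order message passing. The easy half of Theorem 3.5 is a form of their criterion. Local covers are studied by Diestel et al. (2022), and local 2-separators by Carmesin (2022). Georgakopoulos (2017) constructs coverings of graphs that locally resemble a fixed planar Cayley graph. Our setting has no homogeneous model and no connectivity assumption beyond connectedness.

**Complete Invariants of Planar Graphs** Kiefer et al. (2019) proved that planar graphs have WL dimension at most three, and García et al. (2026) lower this to two. These tests update all tuples of vertices, however far apart. PlanE (Dimitrov et al., 2023) is complete on planar graphs and takes a global decomposition as input. Like these works, we reduce to 3-connected components, where we propagate an oriented edge as in Weinberg (1966). The new task is to recover both steps from the colors of short paths, in a cover that may be infinite.

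## 3 PATH COMPLEX MESSAGE PASSING AND LOCAL COVERS

Graphs are simple and connected, and may carry vertex and edge labels, which isomorphisms preserve. The graphs $G$ and $H$ are finite. Proofs are given in Appendix C.

### 3.1 The Path Weisfeiler-Lehman Test

A *path* is a sequence of distinct vertices in which consecutive vertices are adjacent. Its faces $\partial^LP$ and $\partial^RP$ arise by deleting its first and last vertex.

**Definition 3.1 (PWL of order $K$).** The test $\mathrm{PWL}_K$ colors the paths with at most $K$ edges. The initial color is the sequence of labels, and

$$c^{t+1}_P=\mathrm{HASH}\big(c^t_P,\ c^t_{\partial^LP},\ c^t_{\partial^RP},\ \{\!\{c^t_{xP}\}\!\},\ \{\!\{c^t_{Px}\}\!\}\big).$$

The multisets range over the one-vertex extensions with at most $K$ edges, and vertices have no face entries. We run the test on $G$ and $H$ together. We write $P\sim P'$ if the stable colors agree, and $G\equiv_KH$ if the stable histograms agree.

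Message passing on these neighborhoods, with injective aggregators and enough layers, realizes the test by the argument of Anonymous (n.d., Theorem 3.10). On $n$ vertices of degree at most $\Delta$, it stores at most $n\Delta^{K+1}$ states.

Definition 3.1 keeps both orientations of a path, whereas the original PCMP identifies them. The following reduction transfers our positive results to that convention.

**Proposition 3.2.** *Form $G^+$ by attaching two leaves, with new labels $\mathsf a$ and $\mathsf b$, to every vertex. If the unoriented test of order $K+2$, started from the vertex and edge labels, does not distinguish $G^+$ from $H^+$, then $G\equiv_KH$.*

### 3.2 Local Covers

**Definition 3.3 (Ring and local cover).** Fix $r\ge3$. A *ring* is a cycle of length at most $r$. The *$r$-local cover* $G_r\to G$ is the covering associated with the normal subgroup of $\pi_1(G)$ generated by the rings.

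**Definition 3.4 (Local planarity).** A graph is *$K$-locally planar* if all its connected subgraphs with at most $K$ vertices are planar.

**Theorem 3.5.** *Let $\Delta,r\ge3$.*

1. *Let $K\ge6\Delta^2r^2$, and let $G$ be $K$-locally planar with maximum degree at most $\Delta$. For every $H$,*
$$G\equiv_KH\ \Longrightarrow\ G_r\cong H_r.$$
2. *For every $K\ge3$, if $|V(G)|=|V(H)|$ and $G_K\cong H_K$, then $G\equiv_KH$.*

Part 1 gives an isomorphism of the entire covers. It places no bound on the size of a fused ring system, on the lengths of faces, or on the lengths of cycles needed to generate $\pi_1(G)$.

### 3.3 Expressive Power of Molecular PCMP

**Definition 3.6 (Local network).** A *$\rho$-local network* keeps a state, initially constant, on each tuple $(v,v_1,\dots,v_j)$ whose entries are within distance $\rho$ of $v$, up to some fixed length. A layer replaces this state by any isomorphism-invariant function of the tuple, the induced $\rho$-ball around $v$, and the states of the tuples inside that ball. After any number of layers, the output is a function of the multiset of states.

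This includes simplicial networks, cellular networks with bounded rings, ego-network GNNs, and $k$-WL restricted to balls, for every $k$.

**Theorem 3.7.** *Let $\Delta\ge3$, $\rho\ge1$ and $K\ge54\Delta^2\rho^2$. Let $G$ be $K$-locally planar with maximum degree at most $\Delta$. If any $\rho$-local network distinguishes $G$ from $H$, then so does $\mathrm{PWL}_K$.*

A graph has *ring size at most $r$* if its rings generate its cycle space over $\mathbb F_2$. In chemical terms, its smallest set of smallest rings has no member longer than $r$.

**Theorem 3.8.** *Let $\Delta,r\ge3$, and let $G$ be planar with maximum degree at most $\Delta$ and ring size at most $r$. If $K\ge6\Delta^2r^2$ and $G\equiv_KH$, then $G\cong H$.*

## 4 EXAMPLES AND SHARPNESS

### 4.1 Fullerenes and Benzenoids

For the standard carbon frameworks, no change of scale is needed.

**Proposition 4.1.** *Suppose that $G$ has maximum degree at most three and that no two rings share two consecutive edges. If $|V(H)|=|V(G)|$, then $G\equiv_rH$ if and only if $G_r\cong H_r$. In particular, $\mathrm{PWL}_6$ identifies every fullerene and every benzenoid among connected graphs.*

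Here a benzenoid consists of a cycle of the hexagonal lattice and everything inside it.

### 4.2 Ablation of the Hypotheses

**Impact of Path Order** The order must grow with both the degree and the ring size.

**Proposition 4.2.** *Let $\Delta\ge4$ be even and $1\le K<\Delta(r-2)/4$. There are non-isomorphic planar graphs $G\equiv_KH$ of maximum degree $\Delta$ and ring size at most $r$.*

**Impact of Planarity** Without local planarity, PWL has blind spots that are not explained by a common local cover.

**Proposition 4.3.** *For every $K$, there are graphs $G\equiv_KH$ of maximum degree five with $G_4=G\not\cong H=H_4$.*

## 5 CONCLUSION

In this study, we characterized path complex message passing on locally planar graphs of bounded degree. Up to a polynomial change of scale, it knows exactly the size of the graph and its local cover, and no local architecture knows more. Two questions remain open here. The optimal order in Theorem 3.5 lies between $\Omega(\Delta r)$ and $O(\Delta^2r^2)$, and our general bound is too large for direct use. We also do not know whether Theorem 3.7 holds for all graphs of bounded degree.

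## REFERENCES

D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.

Anonymous. Path complex message passing for molecular property prediction. Manuscript under double-blind review, n.d.

C. Bodnar et al. Weisfeiler and Lehman go cellular: CW networks. *NeurIPS*, 2021a.

C. Bodnar et al. Weisfeiler and Lehman go topological: Message passing simplicial networks. *ICML*, 2021b.

J. Carmesin. Local 2-separators. *J. Combin. Theory Ser. B*, 156, 2022.

R. Diestel, R. W. Jacobs, P. Knappe, and J. Kurkofka. Canonical graph decompositions via coverings. arXiv:2207.04855, 2022.

R. Dimitrov, Z. Zhao, R. Abboud, and İ. İ. Ceylan. PlanE: Representation learning over planar graphs. *NeurIPS*, 2023.

T. Došlić. Cyclical edge-connectivity of fullerene graphs and $(k,6)$-cages. *J. Math. Chem.*, 33, 2003.

C. Droms, B. Servatius, and H. Servatius. The structure of locally finite two-connected graphs. *Electron. J. Combin.*, 2:R17, 1995.

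Y. Eitan et al. Topological blindspots: Understanding and extending topological deep learning through the lens of expressivity. *ICLR*, 2025.

A. García, P. Montealegre, M. Ríos-Wilson, and J. Valenzuela. The Weisfeiler–Leman dimension of planar graphs is two. arXiv:2612.02788, 2026.

A. Georgakopoulos. On covers of graphs by Cayley graphs. *European J. Combin.*, 64, 2017.

C. Graziani et al. The expressive power of path-based graph neural networks. *ICML*, 2024.

S. Kiefer, I. Ponomarenko, and P. Schweitzer. The Weisfeiler–Leman dimension of planar graphs is at most 3. *J. ACM*, 66, 2019.

L. Lovász. Operations with structures. *Acta Math. Acad. Sci. Hungar.*, 18, 1967.

G. Michel, G. Nikolentzos, J. Lutzeyer, and M. Vazirgiannis. Path neural networks: Expressive and accurate graph neural networks. *ICML*, 2023.

B. Mohar and C. Thomassen. *Graphs on Surfaces*. Johns Hopkins University Press, 2001.

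R. Paolino, S. Maskey, P. Welke, and G. Kutyniok. Weisfeiler and Leman go loopy. *NeurIPS*, 2024.

Á. Timár. Cutsets in infinite graphs. *Combin. Probab. Comput.*, 16, 2007.

Q. Truong and P. Chin. Weisfeiler and Lehman go paths: Learning topological features via path complexes. *AAAI*, 2024.

W. T. Tutte. *Connectivity in Graphs*. University of Toronto Press, 1966.

L. Weinberg. A simple and efficient algorithm for determining isomorphism of planar triply connected graphs. *IEEE Trans. Circuit Theory*, 13, 1966.

K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A WHAT PATH COLORS DETERMINE

If $P\sim P'$, then their reversals and their corresponding subpaths are equivalent. If they have fewer than $K$ edges, their one-vertex extensions at either end are in color-preserving bijection. We use these facts freely. Primes denote corresponding objects.

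**Lemma A.1 (Rotation).** *Let $p_0\cdots p_n\sim p'_0\cdots p'_n$ with $1\le n<K$. Then $p_np_0$ is an edge if and only if $p'_np'_0$ is. In that case $p_1\cdots p_np_0\sim p'_1\cdots p'_np'_0$.*

*Proof.* The right extensions of $p_1\cdots p_n$ are the left truncations of the right extensions of $p_0\cdots p_n$, together with $p_1\cdots p_np_0$ if this is a path. Subtract the two multisets of colors. □

**Lemma A.2 (Patterns).** *Let $M$ be a connected graph with at most $K$ vertices and a distinguished root path. The number of injective homomorphisms from $M$ that send the root to $P$ depends only on the color of $P$.*

*Proof.* We first count all homomorphisms, by induction on the number of vertices off the root. Loops give count zero. Edges between root vertices are tested by Lemma A.1. The remaining count factors over the components $D$ of $M$ minus the root.

For one component $D$, shorten the root until its last vertex has a neighbor $w\in D$, and shorten $P$ accordingly. The image of $w$ either lies on the shortened path or extends it. In the first case, identify $w$ with the appropriate root vertex. In the second, append $w$ to the root and sum over the extensions. Both cases have fewer vertices off the root.

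Finally, the homomorphism count of $M$ is the sum of the injective counts of its quotients that keep root vertices apart. Invert this relation by induction on $|V(M)|$, as in Lovász (1967). □

In particular, the degree bound and $K$-local planarity pass from $G$ to every $H\equiv_KG$.

## B MATHEMATICAL ANALYSIS OF THE LOCAL COVER

Assume the hypotheses of Theorem 3.5(1) and $G\equiv_KH$. Put $X=G_r$ and $X'=H_r$, and write $\pi$ for both projections. All statements are symmetric in the two covers, and also apply when $X'$ is a second copy of $X$.

A closed walk of length at most $r$ is a product of conjugates of rings. The definition of the cover therefore gives two facts.

- **(F1)** Closed walks of length at most $r$ lift to closed walks. Distinct vertices of a fibre are thus more than $r$ apart, and $\pi$ is injective on the union of all such walks through one vertex.
- **(F2)** The rings of $X$ normally generate $\pi_1(X)$, and hence generate its cycle space.

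A path of $X$ is *faithful* if it has at most $2r$ edges and projects injectively. It inherits the color of its projection. An *arc* is a path with at least one edge that lies on a ring.

### B.1 Bridges

A *dart* at $u$ is an edge with $u$ as its chosen end. For a vertex set $C$, a *$C$-bridge* is either an edge within $C$, or a component of the complement of $C$ with all its incident edges. An *ear* of $C$ is a nontrivial path or cycle that lies in a ring, starts and ends in $C$, and otherwise avoids $C$. It *links* its two end darts.

**Lemma B.1.** *Let $C$ be a single vertex or a set of vertices on a ring of $X$. Two darts at $C$ lie in the same $C$-bridge if and only if a chain of ears links them. The ears of $C$ correspond under $\pi$ to the ears of $\pi(C)$.*

*Proof.* We use a parity argument in the manner of Timár (2007). An ear lies in one bridge. Conversely, let $D$ be a class of linked darts. Every ring contains an even number of darts of $D$, so every closed walk does, by (F2). Suppose that a bridge contains a dart in $D$ and a dart at $C$ outside $D$. Join them through the bridge, and close the walk, if necessary, along the ring containing $C$. The closing part consists of ears, so the total is odd, a contradiction. The last assertion follows from (F1), applied to two rings with a common vertex. □

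### B.2 Ties and Signs

A *triad* is an ordered triple of distinct darts at one vertex, all in one block. A *cut* is a red-blue coloring of the edges in which at most two vertices, its *boundary*, meet both colors. Two triads are *tied* if they have the same majority color in every cut.

Tied triads lie in one block and stay tied in supergraphs. Cuts of a block extend to the whole graph, so ties can be tested within the block. In a plane embedding, each triad has a sign, according to whether it is clockwise.

**Lemma B.2.** *The product of the signs of two tied triads is the same in all plane embeddings of a finite graph.*

*Proof.* By Whitney's theorem, any two spherical embeddings of a 2-connected graph differ by a sequence of reflections and flips at pairs of vertices (Mohar & Thomassen, 2001, Section 2.6). A flip reflects one color class of a cut. At a boundary vertex, it reverses an interval of darts. It therefore changes the sign of exactly those triads whose majority lies in that class. □

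**Lemma B.3 (Witness).** *Let $u,v$, possibly equal, lie on a ring $Z_0$ in a block $B$ of $X$. There is a connected subgraph $W\subseteq G$ with at most $2\Delta^2r^2$ vertices, containing all edges that meet $\pi(Z_0)$, with the following property.*

*Take either $\Gamma=W$ and $Z_0^*=\pi(Z_0)$, or $\Gamma=X'$ and $Z_0^*$ a lift of $\varphi(\pi(Z_0))$, where $\varphi:W\to H$ is an injective homomorphism. The induced map from darts at $Z_0$ to darts at $Z_0^*$ preserves:*

1. *membership in a common $C$-bridge, for every $C\subseteq V(Z_0)$;*
2. *ties between triads of $B$ based in $\{u,v\}$.*

*Proof.* By Lemma B.1, at most $\Delta-1$ rings through $u$ link all darts of $B$ at $u$, and likewise at $v$. Let $\mathcal Z$ consist of these rings and $Z_0$. For each $Z\in\mathcal Z$, take all edges meeting $Z$, and at most $(\Delta-2)r$ rings whose ears link the darts within each $V(Z)$-bridge. This uses at most $\Delta r^2$ vertices per $Z$. Let $W$ be the projection of the union.

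Each $Z\in\mathcal Z$ has a copy $Z^*$ in $\Gamma$ through $u^*$ or $v^*$. The chosen ears have copies too, by Lemma B.1. Thus darts of one $V(Z)$-bridge go to darts of one $V(Z^*)$-bridge. This proves (1), because $C$-bridges arise by merging $V(Z_0)$-bridges at the vertices outside $C$.

It also lets us *pull back along $Z$* any cut of $\Gamma$ whose boundary lies on $Z^*$. Give each $V(Z)$-bridge the color of the copies of its darts. The result is a cut of $X$ with the same colors at $Z$, and its boundary vertices correspond to boundary vertices in $\Gamma$.

Suppose that a cut of $\Gamma$ gives different majorities to the copies of tied triads $t_1,t_2$. If its boundary lies on $Z_0^*$, pulling back gives a contradiction. Otherwise $Z_0^*$ has at most one boundary vertex, so it is monochromatic, say blue. We may assume that $t_1$ is at $u$ and that its copy has red majority.

Some $Z\in\mathcal Z$ through $u$ then has darts of both colors at $u^*$. The boundary is therefore $\{u^*,z^*\}$ for some $z\in Z$. Since $z^*\notin Z_0^*$, (F1) gives $z\notin Z_0$. Pull back along $Z$. Now $t_1$ has red majority. If $t_2$ is at $u$, it has blue majority. If it is at $v\ne u$, then $Z_0$ is blue and $v$ is not on the boundary, so $t_2$ is blue. Both cases contradict the tie. □

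For tied triads as in Lemma B.3, choose a connected subgraph of $G$ with at most $2\Delta^2r^2$ vertices in which their projections are tied. Let $\varepsilon(t_1,t_2)$ be the product of their signs in a plane embedding of it. A connected union of three such subgraphs is planar. By Lemma B.2, $\varepsilon$ is independent of the choices, and for tied triads on one ring,

$$\varepsilon(t_1,t_2)\,\varepsilon(t_2,t_3)=\varepsilon(t_1,t_3).\tag{1}$$

**Lemma B.4 (Transfer).** *Let $P\sim P'$ be faithful, and let $A_1,A_2$ be arcs in $P$. Then $A_1',A_2'$ are arcs. There is a bijection $\beta$ from the darts at each vertex of $A_1\cup A_2$ to the darts at the corresponding vertex. It respects the edges of $P$ and the closing edge of any ring spanned by a subpath of $P$. For each $i$, it preserves:*

1. *the partition of the darts at $C$ into $C$-bridges, for every $C\subseteq V(A_i)$;*
2. *ties, non-ties and $\varepsilon$, among triads at the ends of $A_i$ in the block of $A_i$.*

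*Proof.* Choose a ring containing $A_i$ and a witness $W_i$ for the ends of $A_i$. The graph $\pi(P)\cup W_1\cup W_2$ has at most $K$ vertices. By Lemma A.2, it embeds in $H$ with $\pi(P)$ going to $\pi(P')$. Corresponding degrees agree, so this embedding induces a bijection $\beta$.

Lemma B.3 shows that $\beta$ preserves common bridges and ties. Exchanging $P$ and $P'$ gives a bijection with the same properties in the other direction. The numbers of related pairs are therefore equal, so $\beta$ also preserves unrelated pairs. Finally, $\varepsilon$ can be computed in $W_i$ and in its isomorphic image. □

### B.3 Torsos

Let $B$ be a 2-connected block. A pair $\{a,b\}$ is a *hinge* if $B$ has at least three $\{a,b\}$-bridges, or exactly two, at least one of which has no cut vertex. These bridges are its *wings*. Every edge is a hinge, and is its own *trivial* wing.

We use the decomposition theorem of Tutte (1966), extended to locally finite graphs by Droms et al. (1995), in the following form. There are simple graphs on subsets of $V(B)$, called *torsos*, with these properties.

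- Each torso is a finite cycle or is 3-connected, and its edges are hinges.
- The incidence graph of torsos and hinges is a tree. Gluing along this tree and deleting the hinges that are not edges gives $B$.
- Each nontrivial wing contains exactly one torso incident with its hinge. This torso is a cycle exactly when the wing has a cut vertex. In that case its other vertices are the cut vertices of the wing.

For an edge $e$ of a torso $T$, the *inner wing* is the wing containing $T$. Let $O(e)$ be the union of the other wings. The graphs $O(e)$ partition the edges of $B$, and a dart in $O(e)$ *belongs to* $e$.

A *route* is a shortest path within a wing from one hinge vertex to the other. For each edge $e$ of $T$, fix a shortest path $Q_e$ in $O(e)$ between its ends. The union of these paths is a subdivision $S$ of $T$, called its *skeleton*.

**Lemma B.5.** *A route forms a ring with a shortest path between its ends in the other wings. The induced rings of $S$ normally generate $\pi_1(S)$. In particular, every $Q_e$ lies on a ring of $S$ and has at most $r-2$ edges.*

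*Proof.* A cycle uses an odd number of edges of a wing $F$ at a hinge vertex exactly when it passes through $F$ and another wing. Such cycles exist, so by (F2) some ring does this. Shortening its two halves proves the first claim.

Retract each $O(e)$ continuously onto $Q_e$, and collapse the parts of $X$ outside $B$. This retracts $X$ onto $S$. Up to homotopy, a ring becomes trivial or a cycle of $S$ of no greater length. Thus the rings of $S$ normally generate $\pi_1(S)$, and we can split them along chords. The last claim follows because every edge of $T$ lies on a cycle and $T$ is simple. □

Now let $T$ be 3-connected. A *$T$-triad* is a triad whose darts belong to three different edges of $T$.

**Lemma B.6.** *The $T$-triads are tied to each other and to no other triad.*

*Proof.* Any other triad of $B$ has its majority in some $O(e)$. Coloring $O(e)$ red and the rest of $B$ blue separates it from all $T$-triads.

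Now take any cut of $B$. Delete from $T$ its boundary vertices, and each edge $e$ for which $O(e)$ has a boundary vertex in its interior. This removes at most two elements, so what remains is connected.

Call an edge *clean* if it is not one of these elements and its ends are not both on the boundary. For a clean edge $e$, the graph $O(e)$ is monochromatic. By connectedness, all clean edges have the same color. At each vertex of $T$ off the boundary, every dart has that color. At a boundary vertex, at most one edge of $T$ is not clean. All $T$-triads therefore have the same majority. □

**Lemma B.7.** *If the darts of two $T$-triads at $u$ belong to the same edges in the same order, then $\varepsilon=1$.*

*Proof.* By (1), it suffices to compare $(\delta,\delta_2,\delta_3)$ and $(\tilde\delta,\delta_2,\delta_3)$, where $\delta\ne\tilde\delta$ belong to $e=uz$. Apply Lemma B.1 to $\{u,z\}$. Every dart of a wing at $u$ is linked, through ears from $u$ to $u$, to the first dart of an ear from $u$ to $z$. We may therefore assume that $\delta,\tilde\delta$ lie on a cycle $Y\subseteq O(e)$ which is either an ear from $u$ to $u$, or contained in two ears from $u$ to $z$.

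Link $\delta_2$ to $\delta_3$ by fewer than $2\Delta$ ears of the inner wing. The projections of these ears and of $Y$, together with a witness for $u$, have at most $K$ vertices. Embed their union in the plane.

Both end darts of each ear $E$ of the chain start on the same side of $\pi(Y)$. Indeed, if $E\cup Y$ lies in rings through one common vertex, then (F1) shows that the interior of $\pi(E)$ avoids $\pi(Y)$. Otherwise $E$ runs from $z$ to $z$, and $Y$ is an ear from $u$ to $u$. Then $\pi(z)\notin\pi(Y)$ by (F1), and both darts start at $\pi(z)$.

So $\delta_2$ and $\delta_3$ lie on the same side of $\pi(Y)$. The pairs $\{\delta,\tilde\delta\}$ and $\{\delta_2,\delta_3\}$ do not alternate around $\pi(u)$, and the two signs agree. □

An embedding of a witness thus orders the edges of $T$ at $u$ cyclically, and the order is unique up to reversal. Call the two orders the *orientations* at $u$. If $u,v\in T$ lie on a common ring, orientations at $u$ and $v$ are *paired* when their positively ordered $T$-triads have $\varepsilon=1$. By (1), pairing is well defined and transitive on each ring.

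## C PROOF OF MAIN RESULTS

### C.1 Matching Wings

From now on, the two hinge vertices of a wing are ordered. Two wings of $X$ or $X'$ have the same *type* if they are related by the equivalence relation generated by having routes of equal color. Types are compatible with reversal.

**Lemma C.1.** *Let $R$ be a route in a wing $F$, and let $R'\sim R$.*

1. *$R'$ is a route in a wing $F'$. The two wings have equally many routes, and their cut vertices correspond along $R$ and $R'$.*
2. *The two hinges have equally many wings of each type.*

*Proof.* (1) Let $R$ run from $a$ to $b$. Complete it to a ring by a path $Q$ in another wing. Extension and Lemma A.1 give a corresponding ring $R'\cup Q'$. Apply Lemma B.4(1) to the ring with one edge removed.

The wings are given by the $\{a,b\}$-bridges that have darts at both $a$ and $b$. All cut vertices of $F$ lie on $R$. An inner vertex $c$ of $R$ is one of them exactly when no $\{a,b,c\}$-bridge has darts of $F$ at both $a$ and $b$. The same applies to the wing of $Q$. Hence $\{a',b'\}$ is a hinge, and cut vertices correspond.

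Next consider the $a$–$b$ paths of a given length $j\le|R|$. Each forms with $Q$ a closed walk of length at most $r$. By (F1), they correspond to the $\pi(a)$–$\pi(b)$ paths of length $j$, with the same intersections with $R$. Those that share an inner vertex with $R$ lie in $F$, and Lemma A.2 counts them.

Each remaining path other than $R$ forms a cycle with $R$, and this cycle without its last edge is a faithful extension of $R$. Extension and Lemma A.1 match these paths with those at $R'$. Lemma B.4(1) shows that the matching preserves membership in the wing. So $F$ and $F'$ have equally many paths between their hinge vertices of each length $j\le|R|$, which proves (1).

(2) Let $R_1$ be a route from $b$ to $a$ in another wing. The cycle $R\cup R_1$ projects injectively, by Lemma B.5 and (F1). Extension and Lemma A.1 give $R_1'\sim R_1$, running from $b'$ to a vertex $a''$ in the fibre of $a'$. By (1), $R_1'$ is a route. Thus $a'$ and $a''$ are both within distance $r/2$ of $b'$, and so coincide. By Lemma B.4(1), $R_1'$ lies outside $F'$.

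This assignment is injective. By symmetry, the routes outside $F$ and $F'$ have the same multiset of colors. A color determines a type, and a type determines the number of routes in a wing. Dividing gives (2). □

### C.2 Matching Torsos

Let $T$ and $T'$ be 3-connected torsos of $X$ and $X'$, and let $S$ be the skeleton of $T$.

A *germ* from $u\in T$ to $u'\in T'$ is a bijection between their incident torso edges that carries orientations to orientations. Germs at $u$ and $v$ are *parallel* if they carry paired orientations to paired orientations. One *continues* the other along $e=uv$ if they are parallel and both send $e$ to $u'v'$. A continuation is unique when it exists, because the images of one edge and one orientation determine a germ.

Let $e,f$ be consecutive edges at $u$. Read $Q=Q_e$ from $u$, and let $ux$ be the first edge of $Q_f$. A *certificate at $(u,e,f)$* is a path $x'Q'\sim xQ$ such that:

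- $Q'$ joins the ends of an edge $e'$ of $T'$ inside $O(e')$;
- the dart $u'x'$ lies in the inner wing of $e'$.

**Lemma C.2.** *A certificate determines a germ $\alpha$ such that $\alpha(e)=e'$ and $u'x'$ belongs to $\alpha(f)$.*

*Let $P\subseteq S$ be a faithful path containing $xQ$, and let $P'\sim P$ contain $x'Q'$ in the same position. Suppose that the subpath of $P$ between $u$ and $v$ is an arc. Then $v\in T$ if and only if $v'\in T'$. In that case there is a germ from $v$ to $v'$ parallel to $\alpha$. Both germs agree with the correspondence $P\to P'$ on the edges of $P$ and on closing edges of rings spanned by its subpaths.*

*Proof.* Apply Lemma B.4 to $Q$ and the given arc. Let $w$ be the other end of $e$. Choose a $T$-triad $t$ at $u$ that contains $ux$ and the first dart of $Q$. It has two darts in the inner wing, and it is tied to a triad at $w$.

Therefore $\beta(t)$ has two darts in the inner wing of $e'$ and one in $O(e')$, and it is tied to a triad at $w'$. If the two inner darts belonged to one edge $g$ of $T'$, the cut given by $O(g)$ would break this tie, since $w'\notin O(g)$. So $\beta(t)$ is a $T'$-triad.

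By Lemma B.6, $\beta$ maps the $T$-triads at $u$ and $v$ exactly onto the $T'$-triads at $u'$ and $v'$. A vertex lies in $T$ exactly when it carries a $T$-triad. Two darts of the block at such a vertex belong to different edges exactly when they occur in a common $T$-triad. Hence $\beta$ induces bijections of torso edges. It preserves $\varepsilon$, so these are parallel germs. The germ at $u$ does not depend on $\beta$, since the images of the consecutive edges $e,f$ determine it. □

**Lemma C.3.** *Let $F,F'$ be nontrivial wings of the same type, with hinges $(a,b),(a',b')$ and torsos $T,T'$. There is an isomorphism $\theta:T\to T'$ taking $(a,b)$ to $(a',b')$ such that the inner wings at $g$ and $\theta(g)$ have the same type, for every oriented edge $g$.*

*Proof.* Such isomorphisms compose, so we may assume that $F$ and $F'$ have routes $R\sim R'$. Put $e=ab$ and $Q=Q_e$. The ring $R\cup Q$ has a counterpart $R'\cup Q'$, with $Q'$ outside $F'$, and corresponding subpaths have equal colors by Lemma A.1.

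Suppose that $T$ is a cycle. By Lemma C.1, $T'$ is a cycle whose vertices correspond to those of $T$ along these rings. For each edge $g$ of $T$, the part of the ring outside $O(g)$ is a route of the inner wing. Its counterpart is a route of the corresponding inner wing and has the same color. This settles the cycle case. Otherwise both torsos are 3-connected, and we proceed in five steps.

*Step 1: a first certificate.* Let $y$ be the neighbor of $b$ on $R$, so that $Qy\sim Q'y'$. Choose $f$ consecutive to $e$ at $a$, and let $ax$ be the first edge of $Q_f$. If $x\ne y$, extend to $xQy\sim x'Q'y'$. By Lemma B.4(1), $a'x'$ lies in the wing of $b'y'$, which is $F'$. If $x=y$, Lemma A.1 gives $xQ\sim y'Q'$, and $a'y'$ lies in $F'$. In both cases we have a certificate.

*Step 2: spreading certificates.* Take any certificate $x'Q'\sim xQ$ at $(u,e,f)$, with germ $\alpha$ and $e=uv$.

To *cross* $e$, choose $g$ consecutive to $e$ at $v$, and let $vy$ be the first edge of $Q_g$. Apply Lemma C.2 to $xQy$. If $y=x$, apply it instead to $xQ$, for which $vy$ closes a ring. We obtain a continuation of $\alpha$ along $e$. The reversal of $Q'y'$ is a certificate for it at $(v,e,g)$.

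To *turn* at $u$, apply Lemma C.2 to the path $Q_f^{-1}Q$, which is faithful by (F1). The counterpart of $Q_f$ joins two vertices of $T'$ and has none in its interior. It therefore joins the ends of $\alpha(f)$ inside $O(\alpha(f))$. This gives a certificate for $\alpha$ at $(u,f,e)$.

Crossing and crossing back replaces $f$ by the other edge consecutive to $e$. So a germ with one certificate has certificates at all consecutive pairs, and it has a certified continuation along every edge.

*Step 3: closing rings.* Let $Z$ be an induced ring of $S$ containing $Q$. Either $x\notin Z$, or $ux$ is an edge of $Z$. We can therefore extend $xQ$ along $Z$ to a path containing all of $V(Z)$. This path has at most $r$ edges, so it is faithful. By Lemma A.1, an equivalent extension of $x'Q'$ contains the vertices of a corresponding ring $Z'$.

Lemma C.2 gives germs at all vertices of $T$ on $Z$. They carry the directions of $Z$ to those of $Z'$, and are parallel to $\alpha$. Pairing is transitive on both rings, so consecutive germs continue each other. Thus continuation once around $Z$ returns $\alpha$.

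*Step 4: the isomorphism.* By Step 3 and Lemma B.5, continuation from the first germ does not depend on the walk. It defines a covering map $\theta:T\to T'$ taking $(a,b)$ to $(a',b')$. Exchanging the two wings gives such a map $\theta':T'\to T$.

The map $(\theta'\theta)^2$ fixes $a$, the edge $ab$ and both orientations at $a$. Its germs continue each other, so it is the identity. Hence $\theta$ is injective, and is an isomorphism.

*Step 5: types.* For an edge $g$ of $T$, take a shortest cycle $Z$ of $S$ containing $Q_g$. It is an induced ring, and its part outside $Q_g$ is a route of the inner wing. Step 3 and Lemma A.1 give a counterpart of the same color, which joins the ends of $\theta(g)$ through a third vertex of $T'$. By Lemma C.1, it is a route of the inner wing at $\theta(g)$. □

### C.3 Proofs of the Theorems

*Proof of Theorem 3.5.* (1) We first show that darts of equal color are related by an isomorphism of their blocks that preserves all dart colors. The color of a dart determines whether it lies on a ring. If it does not, its block is a single edge by (F2), and the claim holds.

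Otherwise, the two darts are trivial wings of the same type. Build the isomorphism outward along the tree of hinges and torsos. At each hinge reached, one wing has already been matched with a wing of the same type. By Lemma C.1(2), the other wings can be matched by type. Apply Lemma C.3 to each new nontrivial pair. This maps the next torsos and supplies a matched wing at each of their hinges. Trivial wings are matched with trivial wings of equal color. The union of these maps is the required isomorphism.

Now let $u\sim u'$ be vertices. If two blocks at these vertices share the color of a dart there, they are isomorphic as pointed graphs with colored darts. The multisets of dart colors at $u$ and $u'$ agree, so each such isomorphism class occurs equally often at both. Start from any equivalent pair of vertices, and match blocks outward along the tree of blocks and cut vertices. This gives $X\cong X'$. Colors determine labels, so labels are preserved.

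(2) Let $X$ be the common cover. Deck transformations are transitive on fibres, so each vertex of $G$ or $H$ determines an orbit of $\operatorname{Aut}(X)$. Let $d_{ij}$ be the number of neighbors in orbit $j$ of a vertex in orbit $i$. In both graphs, the class sizes satisfy $n_id_{ij}=n_jd_{ji}$. Connectedness fixes their ratios, and the totals agree, so the class sizes agree.

By (F1), paths with at most $K$ edges lift and project together with their faces and extensions. The multiset of colors of the paths starting at a vertex therefore depends only on its orbit. Summing gives $G\equiv_KH$. □

*Proof of Theorem 3.7.* Suppose that $G\equiv_KH$, and put $r=3\rho$. The graphs have equal size, and a common $r$-local cover $X$ by Theorem 3.5(1). By (F1), the projections are isomorphisms on induced $\rho$-balls. Also by (F1), two vertices of such a ball are within distance $\rho$ exactly when their images are.

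By induction on the layer, every state of a $\rho$-local network equals the state of its lift. The multiset of states of the tuples beginning with $v$ thus depends only on the orbit of $v$. The class sizes agree as in the preceding proof, so the outputs agree. □

*Proof of Theorem 3.8.* We show that $G_r=G$. A plane graph has a minimum cycle basis whose interiors are pairwise nested or disjoint (D. Hartvigsen and R. Mardon, *SIAM J. Discrete Math.* 7, 1994). A minimum basis also minimizes the length of its longest member, so this basis consists of rings.

By linear independence, each member encloses a face that no smaller member encloses. The number of members equals the number of bounded faces, so there is exactly one such face for each member. In $\pi_1(G)$, a cycle is a product of conjugates of the boundaries of its enclosed faces, each used once. By induction on nesting, all bounded face boundaries lie in the normal subgroup generated by the rings. Hence $G_r=G$.

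Theorem 3.5 now gives $G\cong H_r$. So $G$ covers $H$, and the covering is an isomorphism because the sizes agree. □

### C.4 Proofs of the Propositions

*Proof of Proposition 3.2.* Let $d$ be the stable unoriented coloring. On a path with an edge, each added leaf lies in exactly one face. By induction, $d$ determines the number of added leaves of each kind.

For a path $P$ of $G$, put $c(P)=d(\mathsf aP\mathsf b)$. The path $\mathsf aP$ is the only face of $\mathsf aP\mathsf b$ with an $\mathsf a$-leaf, and $\mathsf aP\mathsf b$ is the only coface of $\mathsf aP$ with a $\mathsf b$-leaf. So $c(P)$ and $d(\mathsf aP)$ determine each other, and likewise $c(P)$ and $d(P\mathsf b)$.

The faces and cofaces of $\mathsf aP$ with exactly one added leaf encode the right truncation and right extensions of $P$. Those of $P\mathsf b$ encode the left ones. Thus $c$ is stable for Definition 3.1. It determines the labels by truncation, so it refines $\mathrm{PWL}_K$. Its histograms on $G$ and $H$ agree. □

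*Proof of Proposition 4.1.* One direction is Theorem 3.5(2). Suppose that $G\equiv_rH$. By Lemma A.1, $H$ satisfies the same hypotheses as $G$. Give a ring, read from a vertex in a chosen direction, the color of the path through its vertices.

Work in the two covers, and consider only darts that lie on rings. Call a bijection between these darts at $u$ and at $u'$ *good* if it matches the directed rings through $u$ and $u'$, with equal colors.

One pair of rings of equal color determines a unique good bijection. Indeed, the color of a dart determines the multiset of colors of the rings starting with it. Subtract the given ring from the multisets of its two darts. What remains are the rings through the third dart, if there are any.

Continue a good bijection along an edge by rotating a ring through that edge. If there are two such rings, they leave the far end by different darts, so they give the same continuation. Continuing back along the edge, or once around a ring, restores the bijection. By (F2), we obtain a map of blocks that preserves dart colors. The same construction from $u'$ gives its inverse. Assemble the blocks as in the proof of Theorem 3.5(1).

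Now take $r=6$. The rings of a benzenoid are its hexagons. Fullerenes are cyclically 5-edge-connected (Došlić, 2003) and have girth five, so their rings have no chords. A nonfacial ring would have a nonempty side attached by at most three edges. That side would be a forest, hence a single vertex, and this would create a cycle of length at most four. So the rings of a fullerene are its faces. In both classes the hypothesis holds and $G_6=G$, which gives identification. □

*Proof of Proposition 4.2.* Put $L=\Delta(r-2)/2$, so that $L>2K$. For $G$, take one rim cycle of length $2L$. For $H$, take two rim cycles of length $L$. In each graph, join a single hub to every $(r-2)$-th rim vertex, and call these vertices *feet*. Both graphs are planar, and their sectors, of length $r$, generate their cycle spaces. Only $H$ has a cut vertex.

A path with at most $K$ edges has at most two rim segments. Unroll the rim onto a line with periodic feet. Record the position of the hub in the path, and the positions of the segments up to symmetries of this line. If there are two segments and the feet of their spokes are at rim distance at most $K$, record the segments jointly, using the shorter rim arc. Otherwise record them separately.

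Jointly recorded segments collide exactly when they collide on the line, since $L>2K$. Separately recorded segments cannot collide. The record therefore determines the records of all truncations, and of all extensions at a rim vertex.

For an extension at the hub after one segment, the record determines the available feet within distance $K$ of the previous foot. All other feet are free and give the same record, and their number is the same in both graphs. The hub alone has $\Delta$ extensions with a common record. So the records form a stable coloring. Their histograms agree on vertices, and hence on all paths by induction on the length. □

*Proof of Proposition 4.3.* The construction adapts the cylinder and Möbius strip of Eitan et al. (2025). Take an $n\times n$ grid with $n>4K$ and boundary cycle $b_1\cdots b_m$. Attach two new vertices $b_i^0,b_i^1$ to each $b_i$. For $G$, add all edges $b_i^sb_{i+1}^s$, with indices modulo $m$. For $H$, do the same, but cross the two edges at one index.

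The squares of the grid, and the 4-cycles formed by these last edges with the boundary, normally generate the fundamental groups. So $G_4=G$ and $H_4=H$. The vertices of degree three are exactly the new ones. They induce two cycles in $G$ and one in $H$, so $G\not\cong H$.

For a path with at most $K$ edges, record its underlying grid vertices and which of its entries are new. The new entries lie over a boundary arc of length at most $K$, over which the new vertices form two disjoint paths. Record also which pairs of new entries lie on the same one of these two paths.

Over any such arc the two graphs agree, up to exchanging the two paths. Hence the records determine their truncations and extensions in the same way in both graphs. Their histograms agree on vertices, so $G\equiv_KH$. □
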